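# Facets and separation of the cardinality-tree inequalities for the cardinality constrained circuit problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cardinality-tree inequalities of Bauer, Linderoth and Savelsbergh are valid for the convex hull of the circuits of $K_n$ with at most $k$ edges, $4\le k\le n$. We replace their sufficient facet condition by a necessary and sufficient one. It holds for a larger class, in which the spanning tree may be any connected spanning graph of girth at least $2k-2$, bipartite if $k$ is odd. For spanning trees, we show that the separation problem is NP-complete for every fixed $k\ge4$. Nevertheless, a single linear relaxation of size polynomial in $n$, with exponent independent of $k$, implies the inequalities of all spanning trees.

**Key words.** cardinality constrained circuit problem – circuit polytope – facets – separation – extended formulation

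## 1. Introduction

An instance of the cardinality constrained circuit problem (CCCP) consists of an undirected graph, arbitrary edge costs and an integer $k$. One seeks a cheapest circuit (simple cycle) with at most $k$ edges. The problem is NP-hard. It arises when columns are priced for vehicle routing with unit demands.

Bauer [2] and Wang [14] studied the circuit polytope without a cardinality bound, and Wang associated a *tree inequality* with every spanning tree. Bauer, Linderoth and Savelsbergh [3] used the cardinality bound to strengthen these to the *cardinality-tree inequalities*, and gave a sufficient condition for them to define facets. They separate Wang's inequalities in polynomial time and use this as a heuristic for the stronger class, whose separation complexity they leave open. Kaibel and Stephan [7] later treated arbitrary sets of admissible lengths, with other classes of inequalities. We know of no later progress on the cardinality-tree inequalities.

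We prove three results.

- We characterize the facet defining cardinality-tree inequalities (Theorem 3). Neither hypothesis of [3] is necessary. The characterization covers all connected spanning graphs of girth at least $2k-2$, bipartite if $k$ is odd.
- Deciding whether some spanning tree gives a violated inequality is NP-complete for each fixed $k\ge4$, even at points satisfying all of Wang's inequalities (Theorem 4).
- An explicit linear relaxation of polynomial size implies the inequalities of all spanning trees, even when $k$ is part of the input (Theorem 5).

Passing to a tractable superclass is a familiar idea. It is used for the clique inequalities of the stable set polytope [6], and for the comb inequalities of the traveling salesman polytope on planar supports [8]. Exact separation of combs was recently shown to be NP-hard [4].

Section 2 fixes notation and recalls the known theorem. Section 3 treats validity and facets, and Sect. 4 treats separation. One longer proof is deferred to the appendix.

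## 2. The cardinality constrained circuit polytope

Let $K_n=(V,E)$ and $4\le k\le n$. A circuit is *feasible* if it has at most $k$ edges. The convex hull $P^{n,k}\subseteq\mathbb R^E$ of the incidence vectors of feasible circuits has dimension $|E|$ [3, Theorem 1].

Write $x(F)=\sum_{e\in F}x_e$. Let $\delta(S)$ be the set of edges leaving $S$, and $(S:S')$ the set of edges between $S$ and $S'$. The linear relaxation of the formulation in [3], together with Seymour's cut inequalities [11], is

$$x(\delta(v))\le2,\qquad 3\le x(E)\le k,\qquad 0\le x_e\le 1,\tag{2.1}$$

$$2x_e-x(\delta(S))\le0\qquad(e\in\delta(S)),\tag{2.2}$$

$$x_{uv}+x(u:S')+x(v:S)-x(S:S')\le2.\tag{2.3}$$

In (2.3), $S$ and $S'$ partition $V\setminus\{u,v\}$ and have at least two nodes each.

Put $L=\lceil3k/2\rceil-2$ and

$$\varphi(l)=\begin{cases}l&\text{if }1\le l\le k-1,\\ 2k-2-l&\text{if }k\le l\le L,\\ k/2&\text{if }l>L,\ k\text{ even},\\ \text{the one of }(k\pm1)/2\text{ with the parity of }l&\text{if }l>L,\ k\text{ odd}.\end{cases}$$

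The last two lines also give the correct value at $l=L$. For $l\ge k$ we have $\varphi(l)\ge\lfloor k/2\rfloor$ and $\varphi(l)\ge 2k-2-l$, with equality in the latter exactly when $l\le L$. For odd $k$, always $\varphi(l)\equiv l\pmod 2$.

Let $H$ be a connected spanning subgraph of $K_n$. For $e=uv$, let $l_e=l(u,v)$ be the distance in $H$, and put $d_e=d(u,v)=\varphi(l_e)$. Call $e$ *short* if $l_e\le k-1$ and *long* otherwise. A *geodesic* is a shortest path of $H$. We study

$$\sum_{e\in E}(2-d_e)x_e\le2.\tag{2.4}$$

If $H$ is a tree, (2.4) is the **cardinality-tree inequality**, and replacing $d_e$ by $l_e$ gives Wang's tree inequality. A circuit $C$ satisfies (2.4) if $d(C)\ge2|C|-2$. A feasible circuit attaining equality is called *tight*.

**Theorem 1 (Bauer, Linderoth and Savelsbergh [3, Theorem 13]).** *If $H$ is a tree, (2.4) is valid for $P^{n,k}$. For $n\ge5$ it defines a facet provided that*

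- *the neighbor of each leaf has degree at least three, and*
- *each $e$ with $l_e>L$ lies in a circuit of cardinality $k$ made of $e$, an edge $f$ with $l_f=l_e-1$, and edges of $H$.*

Tree distances around a circuit have even sum, so the circuit in the second condition can exist only for odd $k$. For even $k$, the facet statement therefore covers no tree of diameter greater than $L$.

## 3. Inequalities from trees and graphs of large girth

In this section $H$ is connected and spanning, and it is bipartite if $k$ is odd. A tree has infinite girth.

### 3.1. Validity

**Lemma 1.** *Let $W$ be a closed walk in $K_n$ with $c\le k$ steps, of which $m\ge1$ are long. Then $d(W)\ge2c-2$. Equality requires one of the following:*

- *$m=1$ and the long edge has $l_e\le L$;*
- *$m=2$;*
- *$m=3$, $k=5$, and all long edges have $d_e=2$.*

*Proof.* If $e$ is the only long step, the other steps contribute at least $l_e$. Thus $d(W)\ge l_e+\varphi(l_e)\ge2k-2$, and the last inequality is strict if $l_e>L$.

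For $m\ge2$, put $h=\lfloor k/2\rfloor$. From $d(W)\ge c-m+mh$ we get

$$d(W)-(2c-2)\ge(k-c)+(m-2)(h-1)+(2h-k).$$

For even $k$, the right side is nonnegative, and it is positive if $m\ge3$. For odd $k$ it is at least $-1$, while the left side is even because $H$ is bipartite. Equality with $m\ge3$ forces $m=3$, $h=2$ and $d_e=2$ on every long edge. □

**Theorem 2.** *Let $H$ be connected and spanning, and bipartite if $k$ is odd. Then (2.4) is valid for $P^{n,k}$ if and only if $H$ has girth at least $2k-2$.*

*Proof.* Suppose the girth is at least $2k-2$. By Lemma 1, it suffices to consider a feasible circuit $C$ of short edges. Replace each edge by a geodesic, obtaining a closed walk in $H$ of length $d(C)$. If its edges contain a circuit, then $d(C)\ge2k-2$. Otherwise they form a tree with at least $|C|-1$ edges, each traversed at least twice.

Conversely, suppose $H$ has a circuit of length $g\le2k-3$. Visiting $\min(g,k)$ of its nodes in cyclic order gives a circuit $C$ with $d(C)\le g<2|C|-2$. □

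### 3.2. Facets

Define a graph $\Gamma$ whose nodes are the long edges. Two of them, $e$ and $f$, are adjacent if they can be written as $e=uv$ and $f=u'v'$ so that $D=l(u,u')+l(v,v')$ satisfies

$$d_e+d_f+|D-(k-2)|=k.\tag{3.1}$$

Thus either $d_e+d_f=k$ and $D=k-2$, or $k$ is odd, $d_e+d_f=k-1$ and $D\in\{k-3,k-1\}$. Call a long edge $e$ an *anchor* if $l_e\le L$.

**Theorem 3.** *Let $4\le k\le n$. Let $H$ be a connected spanning subgraph of $K_n$ of girth at least $2k-2$, bipartite if $k$ is odd. Then (2.4) defines a facet of $P^{n,k}$ if and only if*

(i) *every leaf of $H$ whose neighbor has degree two is an end of a long edge, and*

(ii) *every bipartite component of $\Gamma$, isolated nodes included, contains an anchor.*

These conditions can be tested in time $O(n^4)$. We first explain the meaning of $\Gamma$.

**Lemma 2.** *Under the hypotheses of Theorem 3, $e$ and $f$ are adjacent in $\Gamma$ if and only if some tight circuit has exactly $e$ and $f$ as its long edges.*

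*Proof.* Suppose (3.1) holds. Geodesics from $u$ to $u'$ and from $v$ to $v'$ are disjoint, since otherwise $l_e\le D<k$. With $e$ and $f$ they form a circuit of cardinality $D+2$, which is tight if $D\le k-2$. If $D=k-1$, skipping one inner node of one geodesic gives a tight circuit.

Conversely, let $C$ be a tight circuit whose long edges are $e$ and $f$. Its other edges form two paths, one possibly a single node, of total $l$-length $\ell=2|C|-2-d_e-d_f\ge|C|-2$. Hence $(d_e+d_f,|C|,\ell)$ is one of

$$(k,k,k-2),\qquad(k-1,k-1,k-3),\qquad(k-1,k,k-1).$$

By the girth bound, a walk in $H$ with at most $k-1$ edges and no immediate reversal is a geodesic. In the first two cases both paths lie in $H$, so $D=\ell$. In the third case, one edge has $l$-length two and the others lie in $H$. Replacing that edge by a geodesic creates at most one immediate reversal, and canceling such a reversal leaves a path. So $D\in\{k-1,k-3\}$. □

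*Proof of Theorem 3.* The polytope is full dimensional and the right side of (2.4) is nonzero. So (2.4) defines a facet exactly when $b=0$ is the only vector in $\mathbb R^E$ with

$$b(C)=0\quad\text{for every tight circuit }C.\tag{3.2}$$

*Sufficiency.* Let $b$ satisfy (3.2). A short edge $e\notin H$ and a geodesic $P_e$ between its ends form a tight circuit, so

$$b_e=-b(P_e).\tag{3.3}$$

If $u,v,w,z$ is a path of $H$, the circuit $(u,v,z,w)$ is tight, and (3.3) gives $b_{vw}=0$. If $v$ has three distinct neighbors $p,q,s$, the circuit $(v,p,q,s)$ is tight, and (3.3) gives $b_{vq}=0$.

Any remaining edge of $H$ joins a leaf $v_0$ to a node $v_1$ of degree two. By (i) there is a geodesic $v_0,\dots,v_k$. The circuits $(v_0,v_2,v_3,\dots,v_k)$ and $(v_0,v_1,v_3,\dots,v_k)$ are tight, so

$$b_{v_0v_2}+b_{v_2v_3}=b_{v_0v_1}+b_{v_1v_3}.$$

By (3.3), $b_{v_0v_1}=b_{v_2v_3}=0$. Thus $b$ vanishes on $H$, and hence on all short edges.

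For an anchor $e$, choose $k$ nodes of a geodesic between its ends, including both ends. In their natural order they form a tight circuit whose only long edge is $e$. So $b_e=0$. Finally, Lemma 2 gives $b_e=-b_f$ for adjacent nodes of $\Gamma$, and (ii) yields $b=0$.

*Necessity of (i).* Let $v$ be a leaf whose neighbor $u$ has degree two, and suppose all edges at $v$ are short. Suppose a tight circuit $C$ passes through $p,v,q$ consecutively, with $p,q\ne u$. If $C$ avoids $u$, replacing $v$ by $u$ lowers $d(C)$ by two. If $C$ visits $u$, then $|C|\ge4$, and skipping $v$ lowers $d(C)$ by at least four, because $d(p,q)\le l(p,v)+l(v,q)-4$. Both outcomes contradict validity. Hence the nonzero linear form $x(\delta(v))-2x_{uv}$ vanishes on all tight circuits.

*Necessity of (ii).* Take a bipartite component without anchors. Let $b$ be $1$ and $-1$ on its two sides, and zero elsewhere. By Lemmas 1 and 2, (3.2) holds for tight circuits with at most two long edges.

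In the remaining case $k=5$, $L=6$, and each long edge $e$ of the circuit has even $l_e\ge6$. If $l_e\ge8$, moving one end two steps toward the other gives a neighbor in $\Gamma$. Repeating this reaches an anchor, so $b_e=0$. Thus $b\ne0$ satisfies (3.2). □

### 3.3. Explicit classes of facets

Let $L^*=L+k-1$ for even $k$, and $L^*=L+k-3$ for odd $k$.

**Corollary 1.** *Assume the hypotheses of Theorem 3.*

(a) *If $H$ is a Hamiltonian path, (2.4) defines a facet if and only if $k\le n-1\le L$ or $n-1\ge L^*$.*

(b) *If (i) holds and every geodesic with more than $L$ edges lies in one with at least $L^*$ edges, then (2.4) defines a facet. This is so whenever $H$ has no leaves and has girth at least $5k$.*

*Proof.* (a) Number the path $0,\dots,\Delta$, and put $s=\Delta-L$. Condition (i) says $\Delta\ge k$, and (ii) is trivial for $s\le0$. Let $s\ge1$.

Represent the edge $uv$, $u<v$, by $(p,q)=(\Delta-v+u,\ u+v-\Delta)$. *Row $p$* consists of the points with $|q|\le p$ and $q\equiv p\pmod2$. Row $s$ consists of anchors. In (3.1), left ends must be paired with left ends, so $D=\max(|p-p'|,|q-q'|)$. For $p'\ge p$, the distances from $(p,q)$ to the points of row $p'$ are

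$$p'-p,\ p'-p+2,\ \dots,\ p'+|q|.\tag{3.4}$$

In particular, if $D$ is even and $2\le D\le p'$, moves of length $D$ lead from any point in an earlier row of the same parity to row $p'$ without passing it.

*Case I: $k$ is even.* Adjacency means that both points lie in rows at most $s$ and that $D=k-2$.

Suppose $s\le k-2$. The rows $p<s$ with $p\not\equiv s$ form a nonempty union of components without anchors. Adjacent points in them have $|q-q'|=k-2>\max(|q|,|q'|)$, so $q$ and $q'$ have opposite signs. Thus (ii) fails.

Suppose $s\ge k-1$. Every nonanchor is connected to row $s$ or row $s-1$. Consider $(s-1,q)$, where $q\ge0$ by symmetry. It forms a triangle with $(s-1,q-k+2)$ and $(s-k+1,\min(q,s-k+1))$. Thus (ii) holds.

*Case II: $k$ is odd.* A long edge has $d_e=(k-1)/2$ exactly in the rows $p\le s$ with $p\equiv s$. It has $d_e=(k+1)/2$ in the other rows up to $s+1$, and a larger value beyond.

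If $s\le k-4$, then $(0,0)$ is isolated, and (ii) fails. If $s\ge k-3$, points with $p\le s$ and $p\equiv s$ reach row $s$ by moves of length $k-3$. For a point with $p<s$ and $p\not\equiv s$, the number $s+|q|$ is odd, hence at least $k-2$. By (3.4), the point has a neighbor in row $\min(s,p+k-2)$. Thus (ii) holds.

(b) The graph $\Gamma$ of a geodesic is a subgraph of that of $H$, so (ii) follows from (a). If $H$ has no leaves, any shorter geodesic extends without reversal to $L^*\le5k/2$ edges. Girth at least $5k$ makes the extension a geodesic. □

Hamiltonian paths with at least $L^*$ edges violate both conditions of Theorem 1, yet they give facets.

## 4. Separation results

From now on $H$ is a spanning tree $T$. We write $d^T$ when the tree varies.

### 4.1. Exact separation

PROBLEM: Cardinality-tree separation for fixed $k$ (CTSEP$_k$)

INSTANCE: A complete graph $K_n$ and $x^*\in\mathbb Q_+^E$.

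QUESTION: Does $x^*$ violate (2.4) for some spanning tree?

**Theorem 4.** *For every fixed $k\ge4$, CTSEP$_k$ is NP-complete. This remains true if $x^*$ satisfies (2.1)–(2.3) and all of Wang's tree inequalities, and also if only facet defining inequalities (2.4) are admitted.*

*Proof.* Membership in NP is clear, using Theorem 3 for the last version. We reduce from 3-SAT [5], with $m$ clauses on three distinct variables each.

*The graph.* Index the literals and six *decoys* by $j=1,\dots,J$. Let $T_0$ be the path on $V_0=\{0,\dots,4k(J+1)\}$. The literal $\lambda$ with index $j$ receives the nodes $a_\lambda=4kj$ and $b_\lambda=4kj+k-3$. The decoy with index $j$ is the node $4kj+1$. Nodes belonging to different indices are more than $3k>2L$ apart.

Add an extra node for each variable, whose *ports* are the nodes $a_\lambda$ of its two literals. Add an extra node for each clause, whose ports are the nodes $b_\lambda$ of its three literals.

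Put $M=3mk$, and define $w\in\mathbb Z_+^E$ as follows. An extra node $z$ with $r_z$ ports has weight $6M$ to each of its ports and weight $(r_z-1)M$ to each decoy. Each clause node has weight one to the nodes of its three variables. All other weights are zero. Let

$$\beta=\varphi(4k)<k-1,\qquad B=M\sum_z\bigl(6(r_z-1)k+6\bigr)+3m\beta.$$

*Claim. The formula is satisfiable if and only if $w\cdot d^T\le B$ for some spanning tree $T\supseteq T_0$.*

Fix $T\supseteq T_0$ and an extra node $z$. Let $MF_z$ be the contribution to $w\cdot d^T$ of the edges from $z$ to $V_0$. For odd $k$, ports have even positions and decoys have odd positions. So for either parity of $k$ there is $\alpha\in\{\lfloor k/2\rfloor,\lceil k/2\rceil\}$ such that, at distance at least $L$ from $z$, ports have $d$-value $\alpha$ and decoys have $d$-value $k-\alpha$.

Among the decoys and the ports of $z$, at most one is closer than $L$ to $z$. If it is a decoy, then

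$$F_z\ge6(r_z-1)k+6\alpha-2(k-\alpha-1)\ge6(r_z-1)k+8.$$

Otherwise $F_z=6(r_z-1)k+6d(z,o)$, where $o$ is a nearest port of $z$. Since $M>3m\beta$, the bound $w\cdot d^T\le B$ forces each extra node to be adjacent to one of its ports. Each is then a leaf. Call such a tree *canonical*.

In a canonical tree, a clause–variable edge has $d$-value $k-1$ if its ends are attached to $b_\lambda$ and $a_\lambda$ for the same $\lambda$. Otherwise it has $d$-value $\beta$. Read attachment to $a_\lambda$ as making $\lambda$ false, and attachment to $b_\lambda$ as selecting $\lambda$. Then $w\cdot d^T\le B$ says that every clause selects a true literal. This proves the claim.

Two leaves of a canonical tree are at distance at most $k-1$ or at least $3k$. So canonical trees give facets, by Corollary 1(b).

*The point.* Choose $e_0\in T_0$, and obtain $g$ from $w$ by adding $B+1-2w(E)$ in coordinate $e_0$. For $T\supseteq T_0$,

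$$\sum_e(2-d^T_e)g_e=B+1-w\cdot d^T.\tag{4.1}$$

Let $\bar x$ be the average of the $N\le n^k$ circuits on $V_0$ that are tight for $T_0$, and put

$$x^*=\bar x+\frac{g}{nN\|g\|_1}.$$

This point is computable in polynomial time.

Suppose $x^*$ violates a valid integral inequality $\pi x\le\pi_0$ with all $|\pi_e|\le n$. A positive slack at $\bar x$ would be at least $1/N$, which the perturbation cannot overcome. So all $N$ circuits satisfy $\pi x=\pi_0$. By Corollary 1(a), they span a facet of the polytope on $V_0$. Hence, for some $\theta\ge0$,

$$\pi_0=2\theta,\qquad\pi_e=\theta(2-d_e^{T_0})\quad\text{for all edges }e\text{ inside }V_0.\tag{4.2}$$

We show that $\theta>0$. Apart from the edges inside $V_0$, the vector $g$ agrees with a nonnegative combination of circuits of cardinality three and four. Indeed, first close each clause–variable edge to a 4-circuit through one port of each end. At an extra node, the remaining weights to $V_0$ are each at most $6M$ and sum to more than $12M$. None exceeds the sum of the others, so they can be paired off fractionally into triangles. If $\theta=0$, this decomposition gives $\pi g\le0$, contradicting the violation.

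Thus $\pi_0>0$, and $\pi$ has a negative coefficient as well as positive coefficients on three disjoint edges. No inequality in (2.1)–(2.3) has all these properties.

If $\pi x\le\pi_0$ is the tree or cardinality-tree inequality of $T$, then $\theta=1$, and (4.2) forces $T\supseteq T_0$. This excludes Wang's inequality, whose coefficient at distance $k$ is $2-k$ rather than $4-k$. Finally, for every $T\supseteq T_0$, inequality (2.4) holds with equality at $\bar x$. By (4.1), $x^*$ violates it exactly when $w\cdot d^T\le B$. The claim completes the proof. □

### 4.2. A relaxation of polynomial size

**Theorem 5.** *For $4\le k\le n$, one can construct in time $n^{O(1)}$ a linear system whose projection $Q^{n,k}\subseteq\mathbb R^E$ contains $P^{n,k}$ and satisfies (2.4) for every spanning tree. The exponent does not depend on $k$.*

*Consequently, given $k$ and a rational $x^*$, one can in polynomial time either certify that $x^*$ satisfies all cardinality-tree inequalities, or find a valid inequality for $P^{n,k}$ that $x^*$ violates.*

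The inequality found need not be of the form (2.4), so this is consistent with Theorem 4.

The construction uses standard ingredients. We apply the products of Sherali and Adams [12] to position variables, as used for the time-dependent traveling salesman problem [10]. We then combine the different lengths by Balas's disjunctive method [1]. What must be proved is that a constant degree suffices.

For $3\le c\le k$, consider functions of a cyclic sequence $z=(z_0,\dots,z_{c-1})\in V^c$, with repetitions allowed and indices taken modulo $c$. Write $[\cdot]$ for an indicator, and put $y_v=\sum_i[z_i=v]$. The *atoms* are the functions $[z_i=v]$ and $1-y_v$. Let $\mathcal K_c^R$ be the cone generated by the products of at most $R$ atoms, including the empty product $1$.

For a constant $R\ge2$, let $Q^{n,k}$ consist of all $x$ for which there are linear functionals $\mathsf E_c$ on the spans of the cones $\mathcal K_c^R$ satisfying

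$$\mathsf E_c\ge0\text{ on }\mathcal K^R_c,\qquad\sum_c\mathsf E_c1=1,\qquad x_{uv}=\sum_c\mathsf E_c\sum_i\bigl[\{z_i,z_{i+1}\}=\{u,v\}\bigr].$$

Fix a node $v^*$. The products $\prod_{i\in I}[z_i=v_i]$ with $|I|\le R$ and all $v_i\ne v^*$ form a basis of each span. So this is an explicit system of size $n^{O(R)}$. Evaluation at a circuit shows that $P^{n,k}\subseteq Q^{n,k}$.

Write $f\succeq g$ if $f-g\in\mathcal K_c^R$ for an absolute constant $R$. Here and below, "bounded" means bounded independently of $n,k,c,T$. Relations $f\succeq0$ with a common $R$ may be added, and boundedly many may be multiplied. A nonnegative function of boundedly many positions is $\succeq0$.

Call $f$ *additive* if $f=\sum_if_i(z_i,z_{i+1})$. Call $z$ *loopless* if $z_i\ne z_{i+1}$ for all $i$. Part (b) of the next lemma is the usual passage from a dynamic program to a linear certificate; compare [9].

**Lemma 3.** *Let $f$ be additive.*

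(a) *For $i\ne j$, we have $[z_i=z_j]f\succeq0$.*

(b) *Let the event $\mathcal E$ fix the nodes at a bounded nonempty set of positions. If $f\ge0$ on all loopless sequences in $\mathcal E$, then $[\mathcal E]f\succeq0$.*

*Proof.* (a) We have

$$-[z_i=v][z_j=v]=[z_i=v](1-y_v)+\sum_{h\ne i,j}[z_i=v][z_h=v].$$

Thus $\pm[z_i=z_j]\succeq0$, and $f$ is a linear combination of products of two atoms.

(b) By (a), we may add a large multiple of $\sum_i[z_i=z_{i+1}]$ and assume that $f\ge0$ throughout $\mathcal E$. Suppose that $\mathcal E$ fixes $z_0$. Let $F_i(v)$ be the minimum of $\sum_{j<i}f_j$ over the sequences in $\mathcal E$ with $z_i=v$. On $\mathcal E$,

$$f=F_c(z_0)+\sum_{i=0}^{c-1}\bigl(F_i(z_i)+f_i(z_i,z_{i+1})-F_{i+1}(z_{i+1})\bigr).$$

Each term is a nonnegative function of at most two positions. □

We may therefore *fix* boundedly many positions. That is, we prove a relation multiplied by the indicator of each assignment to them, and then sum over the assignments.

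Fix a spanning tree $T$, write $T(u,v)$ for its paths, and set $d(v,v)=2$. The following estimate is proved in the appendix.

**Lemma 4.** *Let $b=\lfloor k/20000\rfloor$, $1\le a\le b$ and $a<c$. Fix $z_0\ne z_a$, and suppose that $P=T(z_0,z_a)$ has $p\le k-2$ edges. Put*

$$o=\sum_{0<h<a}[z_h\notin P],\qquad\psi=[p>k-a]\sum_{v\in P}(1-y_v).$$

*Then $\sum_{i<a}d(z_i,z_{i+1})\succeq p+2o-2\psi$.*

*Proof of Theorem 5.* Let $S=\sum_id(z_i,z_{i+1})-2c+2$. The slack of (2.4) at $x\in Q^{n,k}$ is $\sum_c\mathsf E_cS$, so it suffices to show that $S\succeq0$. For $k<20000$, fix all positions and use Theorem 2 and Lemma 3(a).

Otherwise, cut the cyclic sequence into a bounded number of arcs, at least two, where arc $j$ has $a_j\le b$ steps. Fix the nodes at the cuts. By Lemma 3(a), we may assume that they are distinct. Let $P_j,p_j,o_j,\psi_j$ be the quantities of Lemma 4 for arc $j$.

*Case I: $\sum_j\max(p_j,a_j)\ge2c-2$.* A loopless sequence with a long step has $S\ge0$ by Lemma 1. If there is no long step, arc $j$ contributes at least $\max(p_j,a_j)$, so again $S\ge0$. Apply Lemma 3(b).

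*Case II: $\sum_j\max(p_j,a_j)\le2c-3$.* The triangle inequality gives $2p_j\le\sum_ip_i$, so $p_j\le k-2$. At most one arc has $p_j>k-a_j$, since two such arcs would make the sum at least $2k-4b+c\ge2c$.

Let $U$ be the node set of the tree $\bigcup_jP_j$. Each edge of this tree lies in at least two of the paths, so $\sum_jp_j\ge2|U|-2$. Moreover,

$$\sum_jo_j\succeq\sum_i[z_i\notin U]=c-|U|+\sum_{v\in U}(1-y_v)\succeq c-|U|+\sum_j\psi_j.$$

Summing Lemma 4 over the arcs now gives $S\succeq0$.

The algorithmic statement follows by testing $x^*\in Q^{n,k}$ with linear programming and, if the test fails, taking a Farkas certificate [13]. □

### 4.3. Summary

Table 4.1 compares the results for (2.4).

**Table 4.1.** Known and new results for $4\le k\le n$

| | In [3] | Here |
|---|---|---|
| Graph $H$ | Spanning tree | Connected, spanning, girth $\ge2k-2$, bipartite for odd $k$ |
| Facet condition | Sufficient | Necessary and sufficient |
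| Exact separation (trees) | Open | NP-complete for each fixed $k$ |
| Cutting off violating points (trees) | Heuristic | Polynomial time, through a superclass |

## 5. Conclusions

We have determined which cardinality-tree inequalities define facets. They are hard to separate exactly, but they can all be enforced in polynomial time. The constant $R$ in our proof is very large, so Theorem 5 does not give a practical routine. It would be useful to know the least degree that suffices, and whether Theorem 5 extends from trees to graphs of large girth.

## A. Proof of Lemma 4

If the arc $z_0,\dots,z_a$ has only short steps, each of its nodes off $P$ forces a tree edge to be crossed in both directions. We set these crossings aside on a set of edges near $P$, and show that the remaining cost controls the long steps. Note that $b\le k/20000$. Put $\rho=\min(k-1-p,\,a-1)$.

Let $\eta(v)$ be the distance from $v$ to $P$. Let $\pi(v)$ be the distance from $z_0$ to the node of $P$ nearest to $v$. Call $v$ *early* if $\pi(v)\le p/2$ and *late* otherwise. Call it *remote* if $\eta(v)\ge3k/4$.

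*Mark* the edges of $T$ outside $P$ whose ends both have $\eta\le3b$. If $p>k/2$, also mark the first $3b$ and the last $3b$ edges of $P$. The *owner* $w_g$ of a marked edge $g$ is its end farther from the set $\{z_0,z_a\}$. Distinct marked edges have distinct owners. Orient $g$ toward $z_0$ if $w_g$ is early, and away from $z_a$ if $w_g$ is late.

Route the short steps of the arc through $T$. Let $\gamma_g$ count their traversals of $g$ in its orientation. Let $\chi$ count the long steps of the arc that start at a node that is not remote. For $0\le i<a$ and $0<j\le a$, put

$$\alpha_i=[p>k/2,\ z_iz_{i+1}\text{ long},\ l(z_0,z_i)\le b],\qquad\beta_j=[p>k/2,\ z_{j-1}z_j\text{ long},\ l(z_j,z_a)\le b].$$

With $u^+=\max(u,0)$, define

$$r=\sum_i\alpha_i\,(i-l(z_0,z_i))^++\sum_j\beta_j\,(a-j-l(z_j,z_a))^+,$$

$$\Lambda=\sum_{i<a}d(z_i,z_{i+1})-2\sum_g\gamma_g+2r-p-2\rho\chi.$$

All these functions are additive. Call the arc *regular* if it has no long step, or if the following all hold: $\chi=1$, only its first long step can have $\alpha_i=1$, and only its last long step can have $\beta_j=1$.

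**Step 1.** *A loopless arc with $m$ long steps has $\Lambda\ge0$. If it is not regular, then $\Lambda\ge mk/100$.*

The *reduced length* of a walk in $T$ counts $-1$ for each traversal of a marked edge in its orientation, and $+1$ for every other traversal. Going back and forth along an edge has nonnegative reduced length, so paths minimize it. A path contains at most $12b$ marked edges, so its reduced length is at least its length minus $24b$. There is no reduction on $P$, on a path from $z_0$ to an early node, or on a path from a late node to $z_a$. This settles $m=0$.

For $m\ge1$, the long steps split the arc into $m+1$ *runs* of short steps, some possibly a single node. Let $s$ be the sum of the distances between the two ends of each run, and put

$$\theta=s+\sum_{\text{long steps }e}d_e-p.$$

Then $\Lambda\ge\theta-50bm$. If $\theta\ge mk/40$, it follows that $\Lambda\ge mk/100$. This covers $m\ge3$, because $\theta\ge m(k-1)/2-k$. So assume $\theta<mk/40$ and $m\le2$. We show that the arc is regular and that $\Lambda\ge0$.

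*Case I: one long step $uv$.* Since $\theta>s-k/2$, we have $\eta(u)\le s<3k/4$. So the arc is regular. Next,

$$s=\pi(u)+\eta(u)+\eta(v)+p-\pi(v),\qquad l(u,v)\le|\pi(u)-\pi(v)|+\eta(u)+\eta(v).$$

With $d(u,v)\ge2k-2-l(u,v)$, this gives $\theta\ge2k-2-2(\pi(v)-\pi(u))^+$. Hence $\pi(v)-\pi(u)>p/2$, so $u$ is early and $v$ is late. Therefore

$$\Lambda\ge\theta-2\rho\ge2(k-1-p-\rho)\ge0.$$

*Case II: two long steps $uu'$ and $v'v$, in this order.* From $k/20>\theta\ge s+k-1-p$ we get $s<k/20$ and $p>k/2$. Thus $u$ is early and not remote, and $v$ is late. Also

$$p+2\eta(u')=l(z_0,u')+l(u',z_a)\ge l(u,u')+l(v',v)-s\ge4k-4-\theta-p.$$

So $\eta(u')\ge k-k/40$ and $\eta(v')\ge\eta(u')-s>0.9k$. It follows that the arc is regular.

The reduced length of the middle run is at least its number of steps. This is clear if the run meets no marked edge. Otherwise its reduced length is at least $0.9k-15b>b$.

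Let the first run have $i$ steps. Its reduced length is at least $l(z_0,u)$. If $l(z_0,u)<i$, then $\alpha_i=1$, and the corresponding term of $2r$ makes up the difference. The last run is symmetric. Since $p+2\rho\le k+a-2$, we obtain

$$\Lambda\ge(a-2)+2\lfloor k/2\rfloor-p-2\rho\ge2\lfloor k/2\rfloor-k.$$

For odd $k$, $\Lambda$ is even because $\varphi(l)\equiv l\pmod2$. So $\Lambda\ge0$ for both parities of $k$, and Step 1 is proved.

Put $\mu=200\Lambda/k$ and $N=1-\chi+\mu$. An irregular loopless arc has $\mu\ge2m$. By Lemma 3(b),

$$\mu\succeq0,\qquad N\succeq0.\tag{A.1}$$

**Step 2.** *We have*

$$\sum_g\gamma_g+20b\mu\succeq(1-\chi)o+r.\tag{A.2}$$

Let $0<h<a$, and let $g$ be marked. Let $\sigma_{hg}(u,v)$ indicate that $g$ separates $z_h$ from both $u$ and $v$ in $T$. Let $\iota_{hg}$ indicate that $g$ separates $z_h$ from at least one of $z_0$ and $z_a$. Define

$$D_{hg}=N\sigma_{hg}(z_0,z_a)+\sum_{i\ge h}\alpha_i\sigma_{hg}(z_0,z_i)+\sum_{j\le h}\beta_j\sigma_{hg}(z_j,z_a).$$

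We claim that

$$D_{hg}\preceq\gamma_g+2\mu\,\iota_{hg}.\tag{A.3}$$

Once $z_h$ is fixed, both sides are additive, so we need only compare them on loopless arcs. If $\iota_{hg}=0$, then $D_{hg}=0$. Let $\iota_{hg}=1$.

- On an irregular arc, $D_{hg}\le1+\mu+m\le2\mu$.
- On an arc without long steps, $D_{hg}=(1+\mu)\sigma_{hg}(z_0,z_a)$. If this is nonzero, $g$ is crossed in both directions, so $\gamma_g\ge1$.
- On any other regular arc, $N=\mu$, and at most one term of the two sums is nonzero. If one is, the first or the last run crosses $g$ in both directions, so $\gamma_g\ge1$.

This proves (A.3).

We now share the marked edges among the positions. Put

$$\tilde y_v=\sum_{0<h<a}[z_h=v],\qquad\nu_{hg}=[z_h=w_g]+\frac{1-\tilde y_{w_g}}b.$$

We have $0\preceq1-\tilde y_v\preceq1$. For each value of $z_h$, at most $9b$ marked edges have $\iota_{hg}=1$. Hence

$$\nu_{hg}\succeq0,\qquad\sum_h\nu_{hg}\preceq1,\qquad\sum_g\nu_{hg}\iota_{hg}\preceq10.\tag{A.4}$$

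Let $(u,v)$ be $(z_0,z_a)$. If $p>k/2$, also allow any pair with $l(u,v)\le b$ that contains $z_0$ or $z_a$. Then

$$\sum_g\nu_{hg}\sigma_{hg}(u,v)\succeq[z_h\notin T(u,v)].\tag{A.5}$$

To see this, fix $z_h\notin T(u,v)$. Either $z_h$ owns a marked edge separating it from $u$ and $v$, or at least $2b$ marked edges separate it from them. For the pair $(z_0,z_a)$, the first alternative holds if $\eta(z_h)\le3b$, and the second holds otherwise. For a pair near $z_0$, the first holds if $l(z_0,z_h)\le3b$. Otherwise take the edges numbered $b+1,\dots,3b$ on $T(z_0,z_h)$. Pairs near $z_a$ are symmetric.

The first alternative gives (A.5) at once. In the second, the set $O$ of owners of the separating edges satisfies $\sum_{w\in O}(1-\tilde y_w)\succeq2b-(a-1)\ge b$, which again gives (A.5).

Next, fix $z_i$. Summing $\sum_{h=0}^i[z_h=v]\preceq1$ over the nodes $v$ of $T(z_0,z_i)$ shows that

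$$\sum_{h=1}^i[z_h\notin T(z_0,z_i)]\succeq(i-l(z_0,z_i))^+.$$

The symmetric relation holds at $z_a$. Multiply (A.3) by $\nu_{hg}$ and sum. Using these two relations together with (A.1), (A.4) and (A.5), we obtain

$$\sum_g\gamma_g+20b\mu\succeq\sum_{h,g}\nu_{hg}D_{hg}\succeq No+r\succeq(1-\chi)o+r.$$

**Step 3.** *Put $t=o-\rho$. There is a function $\Psi$ with $0\preceq\Psi\preceq\psi$ and $t\preceq\Psi\preceq k/800$.*

Clearly $-b\preceq t\preceq b$ and $0\preceq\psi\preceq k$. We also have $t\preceq\psi$. Indeed, if $p\le k-a$, then $\rho=a-1$ and $t\preceq0$. Otherwise $\rho=k-1-p$ and

$$\psi-t=(k-c)+\sum_{i\notin\{1,\dots,a-1\}}[z_i\notin P]\succeq0.$$

Suppose that $0\preceq f\preceq\psi$ and $t\preceq f\preceq K$ for a number $K>0$. Put $K'=K+b$ and $f'=f-f(f-t)/K'$. Then $f'\preceq f$, and

$$f'=\frac{f(K'-f+t)}{K'}\succeq0,\qquad f'-t=\frac{(f-t)(K'-f)}{K'}\succeq0.$$

Moreover,

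$$f'=\frac{K'}2-\frac{f^2+(K'-f)^2}{2K'}+\frac{ft}{K'}\preceq\frac{K'}2+b=\frac{K+3b}2.$$

Start with $f=\psi$ and $K=k$, and apply this operation ten times. The degree stays bounded, and the final upper bound is at most $k/1024+3b\le k/800$. The result is the required $\Psi$.

**Step 4.** By the definition of $\Lambda$ and by (A.2),

$$\sum_{i<a}d(z_i,z_{i+1})-p\succeq\Bigl(\frac k{200}-40b\Bigr)\mu+2o-2t\chi\succeq\frac k{400}\mu+2o-2t\chi.$$

By (A.1), $0\preceq\chi\preceq1+\mu$. Step 3 then gives

$$t\chi\preceq\Psi\chi\preceq\Psi(1+\mu)\preceq\psi+\frac k{800}\mu.$$

The last two displays prove Lemma 4. □
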